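# A Short Derivation of the Exact Amplitude Distributions for Gaussian or Algebraic Fluctuations of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Schell averaged Gaussian and algebraic distributions of $K$ amplitudes over Gaussian and algebraic ensembles of $K\times N$ data matrices. In all four combinations they found single integrals, which reduce to closed forms in the Markovian case. We give one short proof of these formulae. A rotation shows that only one column of the data matrix matters, and what remains is an average over at most three positive numbers. The proof holds at nonzero amplitude for all dimensions, all positive definite input matrices and all parameters for which the model is normalizable. The Gaussian–Gaussian integral converges only for $N>(K-1)/2$ and must otherwise be read as an Abel limit. We also obtain the marginals and the tails without a Markovian assumption, the Gaussian–Gaussian tail to logarithmic accuracy.

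*Keywords:* fluctuating correlations, random matrices, Gaussian scale mixtures, heavy tails

## 1. Introduction

In many complex systems, the correlations between time series drift from one epoch to the next. Amplitudes collected over many epochs then follow a mixture of the distributions seen in the individual epochs. Guhr and Schell [1] modeled this mixture by a random matrix average, with a Gaussian or an algebraic law for the amplitudes and, independently, for the ensemble. Their main result is the exact evaluation of the four averages.

The proof in Ref. [1] works with characteristic functions. It uses Gaussian integrals in $KN$ dimensions, two applications of the Ingham–Siegel integral over positive matrices, a Fourier inversion in $K$ dimensions and several integrals over products of Bessel functions. The subsequent study [2] extends the formulae to linear combinations of amplitudes and relies on the same calculation. We are not aware of another derivation that covers all four cases.

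Our goal is a proof that needs none of these tools. We write the amplitude vector as a random matrix times a Gaussian vector and rotate the latter onto a coordinate axis. The four single integrals then follow together from a termwise integration of a power series, and each closed form is a standard integral representation of the function it contains.

The ingredients have precedents. In the Markovian Gaussian–Gaussian case, the reduction to a scalar average is due to Schmitt, Chetalova, Schäfer and Guhr [3]. Mattei [4] gave a short probabilistic proof of the equivalent statement on a Gaussian matrix times a Gaussian vector, and this is the argument closest in spirit to ours. Meudt, Theissen, Schäfer and Guhr [5] added scalar mixing of the ensemble and of the amplitudes, and obtained the Tricomi function from a beta prime variable. Their ensembles depend on a single trace, which excludes the determinantal ensemble of Ref. [1] for $K,N\ge2$. That ensemble is the matrix $t$ distribution, whose rotation invariance and Student marginals are classical [6, 7]. We prove the one marginal we need. The rotation argument is standard, see Ref. [8] for a recent use. So is the gamma mixture for the Student distribution, which Ref. [1] also employs. Our contribution is to derive the full result of Ref. [1] from these elementary facts.

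Section 2 fixes the model and Sec. 3 prepares the tools. The proof is carried out in Sec. 4. Marginals and moments follow in Sec. 5, and we conclude in Sec. 6. The tails are derived in the Appendix.

## 2. Posing the Problem

We recall the model in Sec. 2.1 and specify the assertions in Sec. 2.2.

### 2.1. Amplitude and Ensemble Distributions

Let $K,N$ be positive integers, and let $C$ and $D$ be real symmetric, positive definite matrices of sizes $K\times K$ and $N\times N$. A dagger denotes the transpose. In an epoch with matrix $\Sigma$, the amplitudes $r\in\mathbb R^K$ have one of the probability densities

$$
p_G(r|\Sigma)\propto\exp\Big(-\frac12 r^\dagger\Sigma^{-1}r\Big),\qquad
p_A(r|\Sigma)\propto\Big(1+\frac1m r^\dagger\Sigma^{-1}r\Big)^{-l}. \tag{1}
$$

The real $K\times N$ data matrix $X$ has one of the probability densities

$$
\begin{aligned}
w_G(X|C,D)&\propto\exp\Big(-\frac12\operatorname{tr}D^{-1}X^\dagger C^{-1}X\Big),\\
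w_A(X|C,D)&\propto{\det}^{-L}\Big(1_N+\frac1M D^{-1}X^\dagger C^{-1}X\Big).
\end{aligned} \tag{2}
$$

The normalization constants will not be needed. Whenever the respective algebraic law occurs, we assume $m,M>0$ and

$$
a=l-\frac K2>0,\qquad b=L-\frac{K+N-1}{2}>0. \tag{3}
$$

These are exactly the conditions for normalizability. The averages to be computed are

$$
\langle p\rangle_{YY'}(r|C,D)=\int p_Y\Big(r\Big|\frac1NXX^\dagger\Big)\,w_{Y'}(X|C,D)\,\mathrm d[X],\qquad Y,Y'\in\{G,A\}. \tag{4}
$$

For $N<K$, the matrix $XX^\dagger$ is singular. We therefore understand $p_Y(\cdot|\Sigma)$ as the image of the probability measure $p_Y(\cdot|1_K)$ under $\Sigma^{1/2}$, and Eq. (4) as a mixture of measures. This agrees with Eq. (1) for invertible $\Sigma$, and with the characteristic functions used in Ref. [1] for all $\Sigma$. The mixture will turn out to have a density.

### 2.2. What Has to Be Shown

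Under these assumptions and for $r\ne0$, the main result of Ref. [1] has three parts.

1. For arbitrary $D$, each average (4) is a single integral over a Bessel, Kummer or Gauss function. These are the four cases of Eq. (19), inserted in Eq. (16). The Bessel case is written out in Eq. (20), where its convergence is discussed.
2. In the Markovian case $D=1_N$, the averages have the closed forms (21), (24) and (26).
3. If at least one of the two laws is algebraic, so is the tail, as given in Eqs. (25) and (27).

## 3. Methods

Gamma variables are introduced in Sec. 3.1. The only matrix calculation is done in Sec. 3.2. Section 3.3 lists the textbook facts we use.

### 3.1. Gamma Variables

For $a>0$, let $\gamma_a$ have the density $t^{a-1}e^{-t}/\Gamma(a)$ on $t>0$. We write $\mathrm E$ for expectations, $\overset{d}{=}$ for equality in distribution, and $(a)_\mu=\Gamma(a+\mu)/\Gamma(a)$. For $\mu,y\ge0$ and bounded measurable $h$, the definition gives

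$$
\mathrm E\big[\gamma_a^\mu\, h(\gamma_a)\big]=(a)_\mu\,\mathrm E\,h(\gamma_{a+\mu}), \tag{5}
$$

$$
\mathrm E\big[\gamma_a^\mu\, e^{-y\gamma_a}\big]=(a)_\mu\,(1+y)^{-a-\mu}. \tag{6}
$$

Let $z\in\mathbb R^K$ and $g\in\mathbb R^N$ be standard Gaussian vectors. Throughout, $z,g,X,\gamma_a,\gamma_b$ are independent, also if $a=b$.

Given $\gamma_a$, the vector $\sqrt{m/(2\gamma_a)}\,z$ has the density $(\gamma_a/\pi m)^{K/2}e^{-\gamma_a|r|^2/m}$. By Eq. (6), the average of this density is proportional to $(1+|r|^2/m)^{-a-K/2}$. Hence $p_Y(\cdot|\Sigma)$ is the law of

$$
\sqrt\tau\,\Sigma^{1/2}z,\qquad\text{where}\quad \tau=1\ \text{ for } Y=G,\qquad \tau=\frac{m}{2\gamma_a}\ \text{ for } Y=A. \tag{7}
$$

### 3.2. One Column of the Data Matrix

Write $X=C^{1/2}WD^{1/2}$. The density of $W$ is proportional to $\exp(-\operatorname{tr}WW^\dagger/2)$ or to $\det^{-L}(1_K+WW^\dagger/M)$. Both are invariant under $W\to WO$ for orthogonal $O$. For every fixed $v\in\mathbb R^N$ we thus have $Wv\overset{d}{=}|v|\,\xi$, where $\xi$ is the first column of $W$.

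In the Gaussian case, $\xi\overset{d}{=}z$. In the algebraic case, put $S=1_K+\xi\xi^\dagger/M$ and write the other $N-1$ columns as $S^{1/2}Z$. This substitution has the Jacobian $\det^{(N-1)/2}S$, and

$$
\det\Big(1_K+\frac{WW^\dagger}{M}\Big)=\det S\;\det\Big(1_K+\frac{ZZ^\dagger}{M}\Big).
$$

The joint density of $\xi$ and $Z$ therefore factorizes, and the density of $\xi$ is proportional to

$$
{\det}^{-L+(N-1)/2}S=\big(1+|\xi|^2/M\big)^{-b-K/2}.
$$

By induction on $N$, this also confirms that $w_A$ is normalizable exactly for $b>0$. The density of $\xi$ is the one found in Sec. 3.1, with $b,M$ in place of $a,m$. We conclude that

$$
Wv\overset{d}{=}|v|\sqrt{\tau'}\,z,\qquad\text{where}\quad \tau'=1\ \text{ for } Y'=G,\qquad \tau'=\frac{M}{2\gamma_b}\ \text{ for } Y'=A. \tag{8}
$$

### 3.3. Special Functions

The following one-variable facts are found in Chapters 10, 13, 15 and 16 of Ref. [9]. For $\nu\ge1/2$ and $y\ge0$,

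$$
{}_0F_1(\nu;-y)=\sum_{j=0}^\infty\frac{(-y)^j}{j!\,(\nu)_j}=\Gamma(\nu)\,y^{(1-\nu)/2}J_{\nu-1}(2\sqrt y),\qquad |{}_0F_1(\nu;-y)|\le1. \tag{9}
$$

Averaging over a gamma variable adds an upper parameter. For $\alpha,\beta>0$,

$$
\mathrm E\,{}_0F_1(\nu;-y\gamma_\alpha)={}_1F_1(\alpha;\nu;-y),\qquad
\mathrm E\,{}_1F_1(\alpha;\nu;-y\gamma_\beta)={}_2F_1(\alpha,\beta;\nu;-y). \tag{10}
$$

For $x>0$, real $\mu$ and $\sigma>\alpha>0$, the Macdonald function $\mathrm K_\mu=\mathrm K_{-\mu}$, the Tricomi function and the Gauss function are given by

$$
\int_0^\infty t^{\mu-1}e^{-t-x/t}\,\mathrm dt=2x^{\mu/2}\,\mathrm K_\mu(2\sqrt x), \tag{11}
$$

$$
\int_0^\infty t^{\alpha-1}(1+t)^{\mu-\alpha-1}e^{-xt}\,\mathrm dt=\Gamma(\alpha)\,U(\alpha,\mu,x), \tag{12}
$$

$$
\int_0^\infty t^{\alpha-1}(1+t)^{\beta-\sigma}(1+xt)^{-\beta}\,\mathrm dt=\frac{\Gamma(\alpha)\Gamma(\sigma-\alpha)}{\Gamma(\sigma)}\,{}_2F_1(\alpha,\beta;\sigma;1-x). \tag{13}
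$$

The last one is Euler's integral in the variable $t/(1+t)$. Finally, as $y\to\infty$,

$$
\begin{gathered}
{}_1F_1(\alpha;\nu;-y)=O(y^{-\alpha}),\qquad {}_2F_1(\alpha,\beta;\nu;-y)=O\big(y^{-\min(\alpha,\beta)}\ln y\big),\\
J_\mu(y)=\sqrt{\frac{2}{\pi y}}\Big(\cos\Big(y-\frac{\mu\pi}2-\frac\pi4\Big)+O(1/y)\Big),\qquad \ln \mathrm K_\mu(y)\sim-y.
\end{gathered} \tag{14}
$$

Here and below, $\sim$ means that the ratio tends to one.

## 4. Derivations and Results

Sections 4.1 and 4.2 treat the four cases simultaneously. We specialize to them in Secs. 4.3 to 4.5.

### 4.1. Reduction to a Scalar Average

For fixed $X$ of any rank, $Xg/\sqrt N$ is a centered Gaussian vector with covariance $XX^\dagger/N$. By Eq. (7), the average (4) is thus the law of

$$
r=\sqrt{\tau/N}\,Xg=\sqrt{\tau/N}\;C^{1/2}\,W\,(D^{1/2}g).
$$

We condition on $\tau$ and $g$ and apply Eq. (8) with $v=D^{1/2}g$. This gives

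$$
\boxed{\;r\overset{d}{=}\sqrt{\frac{2q\,\tau\tau'}{N}}\;C^{1/2}z,\qquad q=\frac12\,g^\dagger Dg.\;} \tag{15}
$$

The random matrix has disappeared. We write $2\tau\tau'/N=s/(2P)$, with the constant $s$ and the product $P$ of gamma variables listed in the table. Its last two columns are needed in Sec. 4.2.

| $YY'$ | $s$ | $P$ | $\kappa$ | $F(y)$ |
|---|---|---|---|---|
| $GG$ | $4/N$ | $1$ | $1$ | ${}_0F_1(\nu;y)$ |
| $GA$ | $2M/N$ | $\gamma_b$ | $(b)_\nu$ | ${}_1F_1(\beta;\nu;y)$ |
| $AG$ | $2m/N$ | $\gamma_a$ | $(a)_\nu$ | ${}_1F_1(\alpha;\nu;y)$ |
| $AA$ | $Mm/N$ | $\gamma_a\gamma_b$ | $(a)_\nu(b)_\nu$ | ${}_2F_1(\alpha,\beta;\nu;y)$ |

The abbreviations are

$$
\nu=\frac K2,\qquad c=\frac N2,\qquad \alpha=a+\nu=l,\qquad \beta=b+\nu=L-\frac{N-1}2 .
$$

Given $P$ and $q$, the vector (15) is Gaussian with covariance $sqC/(2P)$. Averaging its density, we obtain

$$
\langle p\rangle_{YY'}(r|C,D)=\frac{f(x)}{\sqrt{\det\pi sC}},\qquad x=\frac{r^\dagger C^{-1}r}{s},\qquad f(x)=\mathrm E\Big[\Big(\frac Pq\Big)^{\nu}e^{-xP/q}\Big]. \tag{16}
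$$

It remains to evaluate $f=f_{YY'}$ for $x>0$. All formulae for $f$ below hold for any $a,b>0$ and $\nu\ge1/2$, with $\alpha=a+\nu$ and $\beta=b+\nu$.

### 4.2. One Integral for All Four Cases

For $h>0$ and $y\ge0$, termwise integration of the series (9) yields

$$
h^{-\nu}e^{-y/h}=\frac1{\Gamma(\nu)}\int_0^\infty e^{-hu}\,{}_0F_1(\nu;-yu)\,u^{\nu-1}\,\mathrm du. \tag{17}
$$

This is allowed, since the absolute values of the integrated terms sum to $h^{-\nu}e^{y/h}$. The identity separates the independent variables $q$ and $P$, whose averages are

$$
\mathrm E\,e^{-uq}=\frac1{\sqrt{\det(1_N+uD)}},\qquad
\mathrm E\big[P^\nu\,{}_0F_1(\nu;-yP)\big]=\kappa\,F(-y). \tag{18}
$$

The first is a product of one-dimensional Gaussian integrals in the eigenbasis of $D$. The second follows from Eqs. (5) and (10), applied once for each gamma factor in $P$.

In Eq. (17) we put $y=xP$ and $h=q+\varepsilon$ with $\varepsilon>0$, multiply by $P^\nu$ and take the expectation. By Eq. (9), the modulus of the integrand is at most $P^\nu e^{-\varepsilon u}u^{\nu-1}$, so Fubini's theorem applies. As $\varepsilon\downarrow0$, the left hand side tends to $f(x)$, because $t^\nu e^{-xt}$ is a bounded continuous function of $t=P/(q+\varepsilon)$. We arrive at

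$$
\boxed{\;f(x)=\frac{\kappa}{\Gamma(\nu)}\,\lim_{\varepsilon\downarrow0}\int_0^\infty F(-xu)\,\frac{e^{-\varepsilon u}\,u^{\nu-1}\,\mathrm du}{\sqrt{\det(1_N+uD)}}\,.\;} \tag{19}
$$

In the cases $GA$, $AG$ and $AA$, the function $u^{\nu-1}F(-xu)$ is absolutely integrable by Eq. (14), since $\alpha,\beta>\nu$. **In these three cases we may thus set $\varepsilon=0$.** Equations (16) and (19) are then precisely the single integrals in Secs. 4.3, 4.4 and 4.5 of Ref. [1].

### 4.3. Gaussian–Gaussian

Let $w=\sqrt{r^\dagger C^{-1}r}$, so that $x=Nw^2/4$. We insert Eq. (9) into Eq. (19), substitute $u=\rho^2/N$ and find

$$
\langle p\rangle_{GG}(r|C,D)=\frac{w^{1-K/2}}{\sqrt{\det2\pi C}}\,\lim_{\varepsilon\downarrow0}\int_0^\infty\frac{J_{K/2-1}(w\rho)\,\rho^{K/2}}{\sqrt{\det(1_N+D\rho^2/N)}}\,e^{-\varepsilon\rho^2}\,\mathrm d\rho. \tag{20}
$$

Reference [1] states this formula with $\varepsilon=0$. By Eq. (14), the integrand then behaves as a constant times $\rho^{(K-1)/2-N}(\cos(w\rho-\phi)+O(1/\rho))$ with a fixed phase $\phi$. The improper integral therefore converges exactly for $N>(K-1)/2$, and in this range Abel's theorem permits setting $\varepsilon=0$. For smaller $N$ the undamped integral diverges, and Eq. (20) gives it its correct meaning.

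For $D=1_N$ we have $q=|g|^2/2\overset{d}{=}\gamma_c$. The expectation (16) is then the integral (11) with $\mu=c-\nu$,

$$
f_{GG}(x)=\frac{2}{\Gamma(c)}\,x^{(c-\nu)/2}\,\mathrm K_{\nu-c}(2\sqrt x). \tag{21}
$$

In the original variables, and for all $K$ and $N$, this reads

$$
\langle p\rangle_{GG}(r|C,1_N)=\frac{1}{2^{N/2-1}\Gamma(N/2)\sqrt{\det 2\pi C/N}}\;\frac{\mathrm K_{(K-N)/2}(\sqrt N w)}{(\sqrt N w)^{(K-N)/2}} .
$$

For arbitrary $D$ with largest eigenvalue $\Upsilon$, we show in the Appendix that

$$
\ln f_{GG}(x)\sim-2\sqrt{x/\Upsilon}=-w\sqrt{N/\Upsilon},\qquad x\to\infty. \tag{22}
$$

This establishes the exponential decay, for which Ref. [1] gives an indirect argument if $D\ne1_N$.

### 4.4. Gaussian–Algebraic and Algebraic–Gaussian

The table shows that these cases differ only by the exchange of $(a,m)$ and $(b,M)$, so it suffices to treat $AG$. For $D=1_N$, conditioning on $q\overset{d}{=}\gamma_c$ and using Eq. (6) shows that $T=\gamma_a/q$ has the beta prime density

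$$
\frac{t^{a-1}}{\Gamma(a)}\,\mathrm E\big[q^ae^{-tq}\big]=\frac{\Gamma(a+c)}{\Gamma(a)\Gamma(c)}\,t^{a-1}(1+t)^{-a-c},\qquad t>0. \tag{23}
$$

Hence $f_{AG}(x)=\mathrm E[T^\nu e^{-xT}]$ is the integral (12) with $\mu=\nu-c+1$, and

$$
\begin{aligned}
f_{AG}(x)&=\frac{\Gamma(\alpha)\Gamma(a+c)}{\Gamma(a)\Gamma(c)}\,U(\alpha,\nu-c+1,x),\\
f_{GA}(x)&=\frac{\Gamma(\beta)\Gamma(b+c)}{\Gamma(b)\Gamma(c)}\,U(\beta,\nu-c+1,x).
\end{aligned} \tag{24}
$$

Since $a+c=l-(K-N)/2$ and $b+c=L-(K-1)/2$, these are the two Tricomi formulae of Ref. [1]. For arbitrary $D$ and $x\to\infty$, the Appendix gives

$$
f_{AG}(x)\sim(a)_\nu\,\mathrm E[q^a]\;x^{-\alpha},\qquad f_{GA}(x)\sim(b)_\nu\,\mathrm E[q^b]\;x^{-\beta}. \tag{25}
$$

### 4.5. Algebraic–Algebraic

Now $P/q=T\gamma_b$. Averaging over $\gamma_b$ with Eq. (6) gives $f_{AA}(x)=(b)_\nu\,\mathrm E[T^\nu(1+xT)^{-\beta}]$. For $D=1_N$, the density (23) turns this into the integral (13) with $\sigma=a+b+c+\nu$,

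$$
f_{AA}(x)=\frac{\Gamma(\alpha)\Gamma(\beta)\Gamma(a+c)\Gamma(b+c)}{\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(\sigma)}\;{}_2F_1(\alpha,\beta;\sigma;1-x). \tag{26}
$$

For $\nu=K/2$ we have $\sigma=L+l-(K-1)/2$, and this is the fourth closed form of Ref. [1]. For arbitrary $D$ and $x\to\infty$, the Appendix gives

$$
f_{AA}(x)\sim\begin{cases}
(a)_\nu\,\dfrac{\Gamma(b-a)}{\Gamma(b)}\,\mathrm E[q^a]\;x^{-\alpha}, & a<b,\\[3mm]
\dfrac{(a)_\nu}{\Gamma(a)}\,\mathrm E[q^a]\;x^{-\alpha}\ln x, & a=b,\\[3mm]
(b)_\nu\,\dfrac{\Gamma(a-b)}{\Gamma(a)}\,\mathrm E[q^b]\;x^{-\beta}, & a>b.
\end{cases} \tag{27}
$$

In Ref. [1], these three regimes are derived for $D=1_N$ and expected for general $D$.

## 5. Formulae for the Analysis of Data

We read off the marginals in Sec. 5.1, and the characteristic functions and second moments in Sec. 5.2.

### 5.1. Marginals and Linear Combinations

Let $V$ be a $K\times d$ matrix of rank $d$. Multiplying Eq. (15) by $V^\dagger$ leaves the scalar factor unchanged and produces a Gaussian vector with covariance $V^\dagger CV$. The density of $V^\dagger r$ is therefore given by Eq. (16) with $V^\dagger CV$ in place of $C$ and with $\nu=d/2$, while $a,b,c,s$ keep their values. All results for $f$ apply, and we recover the distributions of linear combinations in Ref. [2].

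If $V$ is a unit eigenvector of $C$ with eigenvalue $\Lambda_k$, we obtain the univariate distributions of the rotated amplitude $\bar r_k=V^\dagger r$ in Sec. 5 of Ref. [1]. They equal $f(\bar r_k^2/s\Lambda_k)/\sqrt{\pi s\Lambda_k}$ with

$$
\nu=\frac12,\qquad \alpha=l-\frac{K-1}2,\qquad \beta=L-\frac{K+N}2+1 .
$$

When comparing with the arXiv text of Ref. [1], two misprints should be noted. The determinant in its Sec. 5.2 needs a square root, and the exponent $-l-(K-1)/2$ in its Sec. 5.5 should read $-l+(K-1)/2$.

### 5.2. Characteristic Functions and Second Moments

Averaging first over $z$ and then over $q$ in Eq. (15), we find

$$
\mathrm E\,e^{\mathrm i\omega\cdot r}=\mathrm E\,{\det}^{-1/2}\Big(1_N+\frac{\tau\tau'}{N}\,(\omega^\dagger C\omega)\,D\Big),\qquad
\mathrm E\,rr^\dagger=\mathrm E\tau\;\mathrm E\tau'\;\frac{\operatorname{tr}D}{N}\,C. \tag{28}
$$

In the algebraic cases the second moments require $a>1$ and $b>1$, respectively. Then $\mathrm E\tau=m/(2l-K-2)$ and $\mathrm E\tau'=M/(2L-K-N-1)$. No separate calculation of matrix moments is needed.

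## 6. Conclusions

All four distributions of Guhr and Schell describe a Gaussian vector with a random scalar variance. According to Eq. (15), this variance is a product of independent factors: a quadratic form carrying the matrix $D$, and one inverse gamma variable for each algebraic law. The matrix part of the proof consists of a rotation and a linear substitution.

The representation also explains why the Gaussian–Algebraic and Algebraic–Gaussian results have the same form. An algebraic ensemble acts on a single amplitude vector exactly as an algebraic law within the epochs does. The distribution (4) alone therefore cannot distinguish the two mechanisms.

## Appendix. Tails for Arbitrary $D$

**Power laws.** Put $R=q$ in the case $AG$ and $R=q/\gamma_b$ in the case $AA$. Averaging Eq. (16) over $\gamma_a$ with Eq. (6) gives

$$
x^\alpha f(x)=(a)_\nu\,\mathrm E\big[R^a(1+R/x)^{-\alpha}\big]. \tag{A.1}
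$$

By monotone convergence, this tends to $(a)_\nu\,\mathrm E R^a$. All positive moments of $q$ are finite, and $\mathrm E\gamma_b^{-a}=\Gamma(b-a)/\Gamma(b)$ for $a<b$. Together with the exchange of $a$ and $b$, this proves Eq. (25) and the cases $a\ne b$ of Eq. (27).

**The logarithm.** For $a=b$, writing out the average over $\gamma_b$ in Eq. (A.1) gives

$$
x^\alpha f_{AA}(x)=\frac{(a)_\nu}{\Gamma(a)}\,\mathrm E\big[q^aH(q/x)\big],\qquad H(\delta)=\int_0^\infty e^{-t}\Big(1+\frac\delta t\Big)^{-\alpha}\frac{\mathrm dt}{t}.
$$

The factor in front of $\mathrm dt/t$ is at most $(t/\delta)^\alpha$ for $t<\min(\delta,1)$ and at most $e^{-t}$ for $t>1$. For $\delta<t<1$, it differs from one by at most $t+\alpha\delta/t$. Hence $H(\delta)=\max(0,-\ln\delta)+O(1)$, uniformly in $\delta>0$. For $x\ge1$ it follows that $|H(q/x)-\ln x|\le|\ln q|+O(1)$. As $\mathrm E[q^a|\ln q|]$ is finite, the case $a=b$ of Eq. (27) follows.

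**Exponential decay.** The length and the direction of $g$ are independent. Thus $q$ is the product of $|g|^2/2$ and the independent variable $\lambda=g^\dagger Dg/|g|^2$, and

$$
f_{GG}(x)=\mathrm E\big[\lambda^{-\nu}f_1(x/\lambda)\big],
$$

where $f_1$ is the Markovian function (21). This function is decreasing by Eq. (16), and $\ln f_1(x)\sim-2\sqrt x$ by Eq. (14). The variable $\lambda$ lies between the smallest eigenvalue $\Upsilon_0$ of $D$ and the largest one, $\Upsilon$. For any $0<\Upsilon'<\Upsilon$ we therefore have

$$
\operatorname{Prob}(\lambda\ge\Upsilon')\;\Upsilon^{-\nu}f_1(x/\Upsilon')\;\le\; f_{GG}(x)\;\le\;\Upsilon_0^{-\nu}f_1(x/\Upsilon),
$$

and the probability on the left is positive. Taking logarithms, dividing by $\sqrt x$, and letting first $x\to\infty$ and then $\Upsilon'\uparrow\Upsilon$ proves Eq. (22).

## References

[1] T. Guhr and A. Schell, Exact multivariate amplitude distributions for non-stationary Gaussian or algebraic fluctuations of covariances or correlations, arXiv:2011.07570 (2020).

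[2] E. Manolakis, A. J. Heckens, B. Köhler and T. Guhr, Multivariate distributions in non-stationary complex systems I: Random matrix model and formulae for data analysis, arXiv:2412.11601 (2024).

[3] T. A. Schmitt, D. Chetalova, R. Schäfer and T. Guhr, Non-stationarity in financial time series: Generic features and tail behavior, *Europhysics Letters* 103, 58003 (2013).

[4] P.-A. Mattei, Multiplying a Gaussian matrix by a Gaussian vector, arXiv:1702.02815 (2017).

[5] F. Meudt, M. Theissen, R. Schäfer and T. Guhr, Constructing analytically tractable ensembles of non-stationary covariances with an application to financial data, *Journal of Statistical Mechanics* P11025 (2015), arXiv:1503.01584.

[6] J. M. Dickey, Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution, *Annals of Mathematical Statistics* 38, 511–518 (1967).

[7] A. P. Dawid, Some matrix-variate distribution theory: Notational considerations and a Bayesian application, *Biometrika* 68, 265–274 (1981).

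[8] B. Collins, N. Delporte, M. Nagatsu and R. Toriumi, Rank-one HCIZ integrals and multiplicative convolutions, arXiv:2610.02892 (2026), Proposition 2.8.

[9] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press (2010).
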